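\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}
\newcommand\prf{\paragraph{Proof.}}
\newcommand\qed{\hfill\ensuremath{\square}\medskip}
\newcommand\lem{\stackrel{\ast}{<}}
\newcommand\gem{\stackrel{\ast}{>}}
\newcommand\eqm{\stackrel{\ast}{=}}
\newcommand\K{\mathbf{K}}
\newcommand\m{\mathbf{m}}
\newcommand\ii{\mathbf{i}}
\newcommand\E{\mathbf{E}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\LL{\mathcal{L}}
\newcommand\g{\mathfrak{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the Algorithmic Content of Experiments on Random Unitaries}
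\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an experiment that makes $o(2^{n/2})$ uses of a Haar random $n$ qubit unitary produces no reproducible information. Two runs that share neither messages nor entanglement give nearly independent records, and with high probability their algorithmic information, relative to the experiment, is bounded. This holds for adaptive, controlled access to the unitary and to its inverse, conjugate and transpose, and for records of any length. The threshold $2^{n/2}$ is sharp. For joint measurements of $t\leq 2^n$ copies of a random pure state, the largest expected information between two runs is of order $t^22^{-n}$, up to an additive constant.
\end{abstract}

\section{Introduction}

One way to judge whether an experiment has found anything is to repeat it and ask what the two records have in common. In \cite{Eps21}, Epstein made this precise with the algorithmic information $\ii(x:y)$ between strings, and proved that a single measurement of a typical pure state finds nothing. An experimenter with access to the dynamics of a system can do far more than measure once. She can prepare entangled probes, adapt later steps to earlier outcomes, and reverse the evolution in order to amplify faint signals. The main result of this paper determines how many uses of a typical evolution she needs before her records carry shared information.

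We use the following variant of Epstein's information between probabilities. His quantity $\ii(p:q)$ is the case $B=\emptyset$.\\

\noindent\textbf{Definition.} \textit{For probabilities $p$ and $q$ over strings and a set $B$ of pairs of strings, the information between $p$ and $q$ outside $B$ is $\ii_B(p:q)=\log\sum_{(x,y)\notin B}2^{\ii(x:y)}p(x)q(y)$.}\\

An experiment $E$ with $t$ uses is a quantum circuit of arbitrary size that calls an unknown unitary $U$ at most $t$ times and ends with a measurement. Each call is a controlled application of $U$, $U^{-1}$, $\overline U$ or $U^{\top}$. The result is a probability $EU$ over records. Section \ref{sec:exp} gives the exact model. Two separate runs on the same $U$ produce a pair of records with law $EU\times EU$.\\

\noindent\textbf{Theorem.} \textit{Let $\Lambda$ be the Haar measure on $n$ qubit unitaries and let $E$ be an elementary experiment with $t$ uses. There is a set $B$, not depending on $U$, such that relativized to $E$,}
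$$\int (EU\times EU)(B)\,d\Lambda=O(t^22^{-n}),\qquad \int 2^{\ii_B(EU:EU)}\,d\Lambda=O(1).$$

So two runs share more than $k$ bits with probability $O(2^{-k}+t^22^{-n})$. The appendix shows that for each fixed $k$, $O(2^{n/2})$ uses suffice to produce $k$ shared bits. It also shows that $B$ cannot be omitted.

The theorem rests on a statistical fact. The joint law of the two records is within Hellinger distance $O(t2^{-n/2})$ of the law they would have if each run were given its own independent unitary. This fact fails already at $O(2^{n/3})$ uses if one run may send a classical message to the other. Its proof must therefore exploit the separation of the runs. We do so by bounding the Hilbert--Schmidt norm of the Fisher matrix of each run after smoothing by the heat flow. The central step is Lemma \ref{lmm:div}.

For random states, the setting of \cite{Eps21}, we also find how information grows past the threshold.\\

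\noindent\textbf{Theorem.} \textit{Let $E$ be an elementary POVM on $t$ copies of a uniformly random $n$ qubit pure state. Relativized to $E$, the expected information between the outcomes of two runs, each on $t$ fresh copies of the same state, is $O(1+t^22^{-n})$. For $t\leq 2^n$, some such POVM attains $\Omega(t^22^{-n})-O(1)$.}\\

For general experiments with $t\gg 2^{n/2}$ uses, we do not determine the amount of information.

\section{Related Work}

Background on Kolmogorov complexity is in \cite{LV08}, and the conservation laws for information are due to Levin \cite{Lev84}. Epstein's theorem \cite{Eps21} builds on \cite{Gac01,Eps19}. In \cite{Eps23} he asks which spaces of measures consist mostly of measures with negligible self information. Section \ref{sec:info} gives two criteria of this kind, for information measured in probability and in expectation.

Whether two laboratories can tell a shared random object from two independent ones has been studied in learning theory and cryptography. For $t$ copies of a state, the advantage is $O(t^22^{-n})$ even with classical communication \cite{ALL22}. Ananth, Gulati and Lin \cite{AGL25} prove the same bound for adaptive forward uses of a unitary; see also \cite{ZWY25}. For experiments with only uncontrolled forward uses, our Theorem \ref{thr:indep} follows from their result.

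Inverses are the difficult case. For non-adaptive uses with inverses, \cite{AGL25} obtains advantage $O(t^22^{-n/8})$. For adaptive uses with inverses, it treats a single $m$ bit message by concentration of measure and a union bound, which needs $mt^2\ll 2^n$. The record of $t$ basis measurements already has $m=tn$ bits, so for full records that argument stops below $t=2^{n/3}$. Theorem \ref{thr:indep} gives the optimal bound for adaptive uses with inverses when the records are compared afterwards, with no dependence on their length.

Several of our tools are standard. Heat flow interpolation and Proposition \ref{prp:heat} belong to the Bakry--\'Emery calculus \cite{BGL14}. The comparison of classical and quantum Fisher information is from \cite{BC94}, and the bound on directional derivatives is the hybrid argument of \cite{BBBV97}. The integration by parts that opens the proof of Lemma \ref{lmm:div} is a group version of the isometry for the Skorokhod integral \cite{Nua06}. The examples use collision counting as in \cite{ALL22}, amplitude estimation \cite{BHMT02}, and the collision search of \cite{BHT98}.

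\section{Conventions}
\label{sec:conv}

We write $\K$ for prefix complexity, $\m$ for the universal probability, and $\ii(x:y)=\K(x)+\K(y)-\K(x,y)$. The symbols $\lem$, $\gem$, $\eqm$ denote relations up to a constant factor, so $\m(x)\eqm 2^{-\K(x)}$. Implicit constants depend at most on the universal machine. An object is elementary if it consists of finitely many matrices whose entries have rational real and imaginary parts. ``Relativized to $E$'' means that the machine is given a code for $E$, including $n$ and $t$. Throughout, $n,t\geq1$ and $d=2^n$.

The Hellinger distance $h$ is given by $h(p,q)^2=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It is at most $\sqrt2$. It bounds the total variation distance, and it bounds $|\sqrt{p(A)}-\sqrt{q(A)}|$ for each event $A$. Its square is subadditive over products and is at most the relative entropy in nats.

For vectors, matrices and larger arrays, $\langle\cdot,\cdot\rangle$ is the real part of the entrywise inner product and $|\cdot|$ is the associated norm. Let $G=SU(d)$. Integrals with no measure indicated are over the Haar probability of $G$, and $\|F\|^2=\int|F|^2$. A polynomial is a polynomial in the entries of $U$ and $\overline U$.

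Let $\g$ be the space of traceless skew-Hermitian matrices, with an orthonormal basis $\{T_a\}$. Write $[T_a,T_b]=\sum_c\gamma_{abc}T_c$, and let $A_a$ be the map $T\mapsto[T_a,T]$. The array $\gamma$ is totally antisymmetric, and
\begin{equation}
\label{eq:lie}
\sum_{a,b}\gamma_{abc}\gamma_{abc'}=2d\,\delta_{cc'},\qquad \sum_aA_a^2=-2dI,\qquad \sum_aT_a^*T_a=(d-1/d)I.
\end{equation}
For $T\in\g$, let $X_Tu(U)$ be the derivative of $u(Ue^{sT})$ at $s=0$, and put $X_a=X_{T_a}$. These operators are skew-adjoint and satisfy $[X_a,X_b]=\sum_c\gamma_{abc}X_c$. We write $XF$ for the array $(X_aF)_a$. For real $u$, the gradient is $\nabla u=\sum_a(X_au)T_a$. The Laplacian $\Delta=\sum_aX_a^2$ commutes with each $X_b$. The heat flow $H_s=e^{s\Delta}$ has a strictly positive kernel for $s>0$, and $H_su\to\int u$ as $s\to\infty$.

We also need the heat flow on vector and matrix fields. Let $\pi$ be either the representation $\Ad(Z)T=ZTZ^{-1}$ on $\g$, or the representation $F\mapsto\Ad(Z)F\Ad(Z)^\top$ on real symmetric matrices indexed by the basis of $\g$. Its derivative along $T_a$ is denoted $\dot\pi_a$. On polynomial fields with values in the space of $\pi$, define
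$$D_a=X_a+\tfrac12\dot\pi_a,\qquad \LL=\sum_aD_a^2.$$
Each $D_a$ is skew-adjoint and does not raise degrees. So $\LL$ is self-adjoint and negative semi-definite on each finite dimensional space of fields of bounded degree. Let $(Y_s,Z_s)$ be the diffusion on $G\times G$, started at the identity, whose generator is the sum of the squares of the left invariant fields along $(T_a,T_a/2)$. The $a$th such field sends the function $\pi(Z)F(UY)$ to $\pi(Z)(D_aF)(UY)$. Hence
\begin{equation}
\label{eq:diffusion}
H_su(U)=\E\,u(UY_s),\qquad e^{s\LL}F(U)=\E\,\pi(Z_s)F(UY_s).
\end{equation}

\section{Information}
\label{sec:info}

A \emph{family} is a finite collection $f=(f_x)$ of nonnegative polynomials on $G$ with $\sum_xf_x=1$. We discard those that vanish identically. Its Fisher matrix is
$$J_f(U)=\sum_x\frac{\nabla f_x(U)\,\nabla f_x(U)^\top}{f_x(U)}.$$
The gradient of $f_x$ vanishes wherever $f_x$ does, and such terms are read as $0$, here and below. For families $f$ and $g$, let $P_{fg}(x,y)=\int f_xg_y$, and let $Q_{fg}(x,y)=\int f_x\int g_y$ be the product of its marginals.

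\begin{prp}
\label{prp:heat}
For a real polynomial $u$, $\nabla H_su(U)=e^{-sd/2}\,\E\Ad(Z_s)\nabla u(UY_s)$. Consequently
$$|\nabla H_su|\leq e^{-sd/2}H_s|\nabla u|,\qquad H_s(u^2)-(H_su)^2\leq (2/d)\,H_s(|\nabla u|^2).$$
\end{prp}
\prf By antisymmetry and (\ref{eq:lie}), $\sum_aA_aX_a\nabla u=\frac12\sum_{a,b}([X_a,X_b]u)[T_a,T_b]=d\,\nabla u$. Therefore $\LL\nabla u=\nabla\Delta u+d\,\nabla u-\frac d2\nabla u$, and $e^{s\LL}\nabla u=e^{sd/2}\nabla H_su$. With (\ref{eq:diffusion}), this gives the formula and the first inequality. For the second,
$$H_s(u^2)-(H_su)^2=2\int_0^sH_{s-r}(|\nabla H_ru|^2)\,dr\leq 2H_s(|\nabla u|^2)\int_0^se^{-rd}\,dr.$$
\qed

\begin{lmm}
\label{lmm:hell}
Let $f,g$ be families, and let $S_f,S_g$ be polynomial symmetric matrix fields with $J_f\preceq S_f$ and $J_g\preceq S_g$. Then
$$h(P_{fg},Q_{fg})\leq\frac12\int_0^\infty e^{-sd/2}\,\|e^{s\LL/2}S_f\|^{1/2}\,\|e^{s\LL/2}S_g\|^{1/2}\,ds.$$
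\end{lmm}
\prf The probabilities $p_s(x,y)=\int f_xH_sg_y$ are positive for $s>0$ and run from $P_{fg}$ to $Q_{fg}$. Let $U$ be uniform on $G$ and independent of the diffusion, and let $V=UY_s$. Then $p_s(x,y)=\E f_x(U)g_y(V)$. By Proposition \ref{prp:heat},
$$\dot p_s(x,y)=-\int\langle\nabla f_x,\nabla H_sg_y\rangle=-e^{-sd/2}\,\E\langle\nabla f_x(U),\Ad(Z_s)\nabla g_y(V)\rangle.$$
The Cauchy--Schwarz inequality and (\ref{eq:diffusion}) give
\begin{align*}
e^{sd}\sum_{x,y}\frac{\dot p_s(x,y)^2}{p_s(x,y)}
&\leq\sum_{x,y}\E\,\frac{\langle\nabla f_x(U),\Ad(Z_s)\nabla g_y(V)\rangle^2}{f_x(U)g_y(V)}
=\E\langle J_f(U),\pi(Z_s)J_g(V)\rangle\\
&\leq\E\langle S_f(U),\pi(Z_s)S_g(V)\rangle=\int\langle S_f,e^{s\LL}S_g\rangle
\leq\|e^{s\LL/2}S_f\|\,\|e^{s\LL/2}S_g\|.
\end{align*}
The curve $s\mapsto\sqrt{p_s}$ has Euclidean speed $\frac12(\sum\dot p_s^2/p_s)^{1/2}$, and its length bounds $h$.\qed

Lemma \ref{lmm:hell} will be applied to general experiments. When all eigenvalues of the Fisher matrix are small, one can also bound the Shannon information.

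\begin{lmm}
\label{lmm:shannon}
If $J_f\preceq\lambda I$ everywhere on $G$, then the Shannon mutual information of $P_{ff}$ is at most $4\lambda d^{-2}\int\Tr J_f$ nats.
\end{lmm}
\prf Let $\Ent u=\int u\ln u-(\int u)\ln\int u$. Differentiating along the heat flow shows that $\Ent u=\int_0^\infty(\int|\nabla H_su|^2/H_su)\,ds$. Since $\sum_xf_x=1$, the mutual information equals
$$\mathcal I=2\sum_x\Ent f_x-\sum_{x,y}\Ent(f_xf_y).$$
For fixed $s>0$, take $V$ uniform on $G$, put $U=VY_s$, and draw $x,y$ independently from $f(U)$. Define
$$v_x=(\nabla\ln H_sf_x)(V),\qquad v_{xy}=(\nabla\ln H_s(f_xf_y))(V).$$
Then $\mathcal I=\int_0^\infty(2\E|v_x|^2-\E|v_{xy}|^2)\,ds$. Summing over $y$ shows that $\E[v_{xy}\mid x,V]=v_x$, and likewise $\E[v_{xy}\mid y,V]=v_y$. Expanding $\E|v_{xy}-v_x-v_y|^2\geq0$ therefore gives
\begin{equation}
\label{eq:scores}
\mathcal I\leq2\int_0^\infty\E\langle v_x,v_y\rangle\,ds.
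\end{equation}
Fix $V$, so that the vectors $v_x$ are fixed, and let $\mu(U)=\sum_xf_x(U)v_x$. Then $\E[\langle v_x,v_y\rangle\mid V]=H_s(|\mu|^2)(V)$ and $H_s\mu(V)=\sum_x\nabla H_sf_x(V)=0$. For each coordinate $c$ and each unit $T\in\g$, Cauchy--Schwarz gives
$$(X_T\mu_c)^2\leq\langle T,J_fT\rangle\sum_xf_x\,(v_x)_c^2\leq\lambda\sum_xf_x\,(v_x)_c^2.$$
We apply the last inequality of Proposition \ref{prp:heat} to each $\mu_c$, sum over $c$, and average over $V$. This yields $\E\langle v_x,v_y\rangle\leq(2\lambda/d)\E|v_x|^2$. By the first inequality of that proposition,
$$\E|v_x|^2\leq e^{-sd}\sum_x\int\frac{(H_s|\nabla f_x|)^2}{H_sf_x}\leq e^{-sd}\sum_x\int H_s\Big(\frac{|\nabla f_x|^2}{f_x}\Big)=e^{-sd}\int\Tr J_f.$$
Substituting these bounds in (\ref{eq:scores}) completes the proof.\qed

\section{Experiments}
\label{sec:exp}

Let $R(U)=I\oplus U\oplus\overline U$, acting on $\CC^{3d}$. Then $R(U)$ and $R(U)^{-1}$ provide controlled access to $U$, $\overline U$, $U^{-1}$ and $U^\top$.

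\begin{dff}[Experiment]$ $\\
An experiment $E$ with $t$ uses consists of a unit vector $\psi_0\in\CC^{3d}\otimes\CC^w$ for some finite $w$, unitaries $C_1,\dots,C_t$ on this space, signs $\epsilon_1,\dots,\epsilon_t\in\{\pm1\}$, and a finite POVM $\{E_x\}$ indexed by strings. Its states and its output probability are
$$\psi_j(U)=C_j\,(R(U)^{\epsilon_j}\otimes I)\,\psi_{j-1}(U),\qquad EU(x)=\langle\psi_t(U),E_x\psi_t(U)\rangle.$$
\end{dff}
Intermediate measurements, feedback and private coins are covered by deferring measurement. Choosing the signs adaptively or in superposition at most doubles $t$.

The next lemma bounds the change that one use can make to the Fisher matrix. Cauchy--Schwarz alone would give $\|X\phi\|\|W\|$, which involves the derivatives of $\phi$ in all $d^2-1$ directions. The lemma needs only the largest directional derivative. Its price is one derivative of $W$, which the heat flow will absorb.

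\begin{lmm}
\label{lmm:div}
Let $\phi:G\to\R^{m\times w}$ be smooth, with $|\phi|=1$ and $|X_T\phi|\leq L|T|$ everywhere, for all $T\in\g$. For every smooth array $W=(W_a)$ of fields $W_a:G\to\R^{m\times m}$,
$$\Big|\int\sum_a\langle X_a\phi,W_a\phi\rangle\Big|\leq(L+\sqrt{2d})\|W\|+\|XW\|.$$
\end{lmm}
\prf Put $v_a=W_a\phi$ and $\xi=\sum_aX_av_a$. The integral equals $-\int\langle\phi,\xi\rangle$, so it suffices to bound $\|\xi\|$. We integrate by parts, commute $X_a$ with $X_b$, and integrate by parts again:
\begin{align*}
\|\xi\|^2&=-\sum_{a,b}\int\langle v_a,X_aX_bv_b\rangle
=\sum_{a,b}\int\langle X_bv_a,X_av_b\rangle-\sum_{a,b,c}\gamma_{abc}\int\langle v_a,X_cv_b\rangle\\
&=\int\sum_{a,b}\Big\langle X_bv_a+\sum_c\gamma_{abc}v_c,\ X_av_b\Big\rangle.
\end{align*}
The last step exchanges the names $a$ and $c$. Let $M_{ab}=X_bW_a+\sum_c\gamma_{abc}W_c$ and $N_{ab}=X_aW_b$. Then
\begin{equation}
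\label{eq:four}
\|\xi\|^2=\int\sum_{a,b}\langle W_aX_b\phi+M_{ab}\phi,\ W_bX_a\phi+N_{ab}\phi\rangle.
\end{equation}
By (\ref{eq:lie}), $|M|\leq|XW|+\sqrt{2d}\,|W|$, and $|N|=|XW|$.

We bound the four terms of (\ref{eq:four}) at a fixed point of $G$. Let $\phi_j$ be the $j$th row of $\phi$, and let superscripts denote matrix entries. Using the values at this point, define elements of $\g$ by
$$\omega^{ij}=\sum_aW_a^{ij}T_a,\qquad \eta_b^{ij}=\sum_aM_{ab}^{ij}T_a.$$
In the first term, the index of each $W$ is summed against the derivative on the opposite side of the inner product. So
\begin{align*}
\sum_{a,b}\langle W_aX_b\phi,W_bX_a\phi\rangle
&=\sum_{i,j,k}\sum_{a,b}W_a^{ij}W_b^{ik}\langle X_b\phi_j,X_a\phi_k\rangle
=\sum_{i,j,k}\langle X_{\omega^{ik}}\phi_j,X_{\omega^{ij}}\phi_k\rangle\\
&\leq\sum_{i,j,k}|X_{\omega^{ik}}\phi_j|^2=\sum_{i,k}|X_{\omega^{ik}}\phi|^2\leq L^2|W|^2.
\end{align*}
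Similarly,
\begin{align*}
\sum_{a,b}\langle M_{ab}\phi,W_bX_a\phi\rangle
&=\sum_{b,i,j,k}\langle W_b^{ik}\phi_j,X_{\eta_b^{ij}}\phi_k\rangle
\leq|W|\,|\phi|\Big(\sum_{b,i,j}|X_{\eta_b^{ij}}\phi|^2\Big)^{1/2}\leq L|W||M|.
\end{align*}
Exchanging $a$ and $b$ in this estimate gives $\sum_{a,b}\langle W_aX_b\phi,N_{ab}\phi\rangle\leq L|W||N|$. The fourth term is at most $|M||N|$. Thus the integrand of (\ref{eq:four}) is at most
$$(L|W|+|M|)(L|W|+|N|)\leq\big((L+\sqrt{2d})|W|+|XW|\big)^2.$$
The triangle inequality for $\|\cdot\|$ finishes the proof.\qed

For a state $\psi$ depending on $U$, let $\Gamma[\psi]$ be the symmetric matrix field with entries $\langle X_a\psi,X_b\psi\rangle$.

\begin{lmm}
\label{lmm:smooth}
The final state of an experiment with $t$ uses satisfies, for all $s>0$,
$$\|e^{s\LL/2}\,\Gamma[\psi_t]\|\leq t\,(4t+13\sqrt d+4s^{-1/2}).$$
\end{lmm}
\prf Let $r(T)=0\oplus T\oplus\overline T$ and $r_a=r(T_a)$, so that $X_TR=R\,r(T)$ and $X_T(R^{-1})=-r(T)R^{-1}$. The operator norm of $r(T)$ is at most $|T|$. By induction, $|X_T\psi_j|\leq j|T|$.

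We regard states as real $6d\times w$ matrices by stacking their real and imaginary parts. Then each $r_a$ acts by left multiplication as a real $6d\times6d$ matrix, and these real matrices satisfy $\langle r_a,r_b\rangle=4\delta_{ab}$.

A constant unitary does not change $\Gamma$. Hence
$$\Gamma[\psi_j]-\Gamma[\psi_{j-1}]=\epsilon_j\,(\Gamma[R\phi]-\Gamma[\phi]),$$
where $\phi=\psi_{j-1}$ if $\epsilon_j=1$, and $\phi=R^{-1}\psi_{j-1}$ if $\epsilon_j=-1$. In both cases $|\phi|=1$ and $|X_T\phi|\leq t|T|$. Let $F$ be a polynomial symmetric matrix field. Since $X_a(R\phi)=R(X_a\phi+r_a\phi)$,
$$\langle F,\Gamma[R\phi]-\Gamma[\phi]\rangle=2\sum_a\langle X_a\phi,W_a\phi\rangle+\langle F,\Theta\rangle,$$
where $W_a=\sum_bF_{ab}r_b$ and $\Theta_{ab}=\langle r_a\phi,r_b\phi\rangle$. We have $0\preceq\Theta\preceq I$, and $\Tr\Theta\leq d$ by (\ref{eq:lie}), so $|\Theta|\leq\sqrt d$. Also $|W|=2|F|$ and $|XW|=2|XF|$. We apply Lemma \ref{lmm:div} to each of the $t$ uses. As $\Gamma[\psi_0]=0$ and $4\sqrt2+1<7$,
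\begin{equation}
\label{eq:growth}
\Big|\int\langle F,\Gamma[\psi_t]\rangle\Big|\leq t\,\big((4t+7\sqrt d)\|F\|+4\|XF\|\big).
\end{equation}
Now take $F=e^{s\LL/2}F_0$, with $F_0$ a polynomial symmetric matrix field and $\|F_0\|=1$. By the spectral theorem, $\|F\|\leq1$ and
$$\sum_a\|D_aF\|^2=\int\langle F_0,-\LL e^{s\LL}F_0\rangle\leq\sup_{\lambda\geq0}\lambda e^{-s\lambda}\leq1/s.$$
Moreover $\dot\pi_aF=A_aF-FA_a$, so $\sum_a|\dot\pi_aF|^2\leq8d|F|^2$ by (\ref{eq:lie}). Hence $\|XF\|\leq s^{-1/2}+\sqrt{2d}$. We substitute this in (\ref{eq:growth}), use the self-adjointness of $\LL$, and take the supremum over $F_0$.\qed

\begin{thr}
\label{thr:indep}
Let $E$ and $E'$ be experiments with at most $t$ uses each, and let $\Lambda$ be the Haar measure on $n$ qubit unitaries. Let $P(x,y)=\int EU(x)\,E'U(y)\,d\Lambda$, and let $Q$ be the product of its marginals. Then $h(P,Q)\leq90\,t\,2^{-n/2}$.
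\end{thr}
\prf Since $h\leq\sqrt2$, we may assume $t\leq\sqrt d/60$, and so $4t<d$. The integrands that define $P$ and its marginals are polynomials of degree at most $4t$. A monomial with equal degrees in $U$ and $\overline U$ ignores the global phase, so it has the same integral under $\Lambda$ as over $G$. Any other monomial of degree less than $d$ integrates to zero in both cases, by invariance under $U\mapsto e^{2\pi i/d}U$. Thus $P=P_{fg}$ and $Q=Q_{fg}$ for the families $f_x(U)=EU(x)$ and $g_y(U)=E'U(y)$.

By Cauchy--Schwarz,
$$(X_Tf_x)^2=4\langle X_T\psi_t,E_x\psi_t\rangle^2\leq4f_x\,\langle X_T\psi_t,E_xX_T\psi_t\rangle.$$
Dividing by $f_x$ and summing over $x$ gives $J_f\preceq4\Gamma[\psi_t]$. The same holds for $g$ and the final state of $E'$. By Lemmas \ref{lmm:hell} and \ref{lmm:smooth},
$$h(P,Q)\leq2t\int_0^\infty e^{-sd/2}(4t+13\sqrt d+4s^{-1/2})\,ds=\frac{16t^2}{d}+\frac{(52+8\sqrt{2\pi})\,t}{\sqrt d}\leq\frac{90t}{\sqrt d}.$$
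\qed

Consider two laboratories that share no entanglement and compare their records only at the end. By Theorem \ref{thr:indep}, they need $\Omega(2^{n/2})$ uses to decide whether their Haar random unitaries are equal or independent. Shared coins do not help, since the bound holds for each value of the coins. The theorem also extends to any number of runs.

\begin{cor}
Let $P_m=\int(EU)^{\times m}\,d\Lambda$ be the law of $m$ runs of an experiment with $t$ uses. Then $h(P_m,P_1^{\times m})=O(mt2^{-n/2})$.
\end{cor}
\prf Taking marginals does not increase $h$, so we may assume $m$ is a power of two. Any $j$ runs form an experiment with $jt$ uses. By Theorem \ref{thr:indep} and subadditivity,
$$h\big(P_{2j}^{\times m/(2j)},P_j^{\times m/j}\big)^2=O(mjt^2/d).$$
We sum the square roots over $j=1,2,4,\dots,m/2$.\qed

\begin{thr}
\label{thr:main}
Let $\Lambda$ be the Haar measure on $n$ qubit unitaries and let $E$ be an elementary experiment with $t$ uses. There is a set $B$ of pairs of strings such that, relativized to $E$,
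$$\int(EU\times EU)(B)\,d\Lambda=O(t^22^{-n}),\qquad\int2^{\ii_B(EU:EU)}\,d\Lambda=O(1).$$
In particular, the records $x,y$ of two runs on the same random $U$ satisfy $\ii(x:y)>k$ with probability $O(2^{-k}+t^22^{-n})$.
\end{thr}
\prf Take $E'=E$ in Theorem \ref{thr:indep}, and let $B=\{(x,y):P(x,y)>4Q(x,y)\}$. On $B$ we have $\sqrt P-\sqrt Q>\sqrt P/2$, so $P(B)\leq4h(P,Q)^2=O(t^22^{-n})$.

The marginal $p(x)=\int EU(x)\,d\Lambda$ is computable from $E$, so $p(x)\lem\m(x)$. Outside $B$ it follows that $P(x,y)\leq4p(x)p(y)\lem\m(x)\m(y)$. Since $2^{\ii(x:y)}\eqm\m(x,y)/(\m(x)\m(y))$,
$$\int2^{\ii_B(EU:EU)}\,d\Lambda=\sum_{(x,y)\notin B}2^{\ii(x:y)}P(x,y)\lem\sum_{x,y}\m(x,y)\leq1.$$
The last claim follows from Markov's inequality.\qed

Any computation performed on a record can be absorbed into the final POVM. So Theorem \ref{thr:main} applies with the same constants to processed data, whatever the size of the workspace and of the record.

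\section{Measurements}
\label{sec:measure}

We now turn to $t$ copies of a random state, measured jointly by a POVM $E$. In this section $E\ket u$ denotes the output probability on $\ket u^{\otimes t}$. The \emph{basis measurement} measures each copy in the standard basis and outputs the list of results. For uniformly random $\ket u$, the squared amplitudes are uniform on the simplex. The results on successive copies therefore follow P\'olya's urn, started with one ball of each of $d$ colors.

\begin{thr}
\label{thr:states}
Let $\sigma$ be the uniform distribution over $n$ qubit pure states, and let $E$ be an elementary POVM on $t$ copies. Relativized to $E$,
$$\int\sum_{x,y}\ii(x:y)\;E\ket u(x)\;E\ket u(y)\,d\sigma=O(1+t^22^{-n}).$$
For the basis measurement and $t\leq2^n$, the left side is $\Omega(t^22^{-n})-O(1)$.
\end{thr}
\prf Take $u=U\ket0$ with $U$ uniform on $G$, and let $f_x(U)=E\ket u(x)$. The probability $P_{ff}$ and its marginals are computable from $E$. For such probabilities, expected complexity equals Shannon entropy up to $O(1)$ \cite{LV08}. So the left side equals $\mathcal I/\ln2\pm O(1)$, where $\mathcal I$ is the mutual information of $P_{ff}$ in nats.

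For the upper bound, let $\psi=u^{\otimes t}$. Write $X_Tu=i\beta u+u'$, where $\beta$ is real and $u'$ is orthogonal to $u$ in $\CC^d$. Then $X_T\psi=it\beta\psi+\chi$, where $\chi$ is a sum of $t$ mutually orthogonal vectors of norm $|u'|\leq|T\ket0|$. The phase term does not affect $f_x$, so $X_Tf_x=2\langle\chi,E_x\psi\rangle$. As in the proof of Theorem \ref{thr:indep},
$$\langle T,J_fT\rangle\leq4|\chi|^2\leq4t\,|T\ket0|^2.$$
Hence $J_f\preceq4tI$, and $\Tr J_f\leq4td$ by (\ref{eq:lie}). Lemma \ref{lmm:shannon} gives $\mathcal I\leq64t^2/d$.

For the lower bound, the chain rule writes $\mathcal I$ as a sum of $t^2$ terms. The term $(i,j)$ is the mutual information of the results $x_i$ and $y_j$, given $x_{<i}$ and $y_{<j}$. The condition consists of $k=i+j-2\leq2d-2$ draws, after which the urn has $N=d+k$ balls, with $2\leq N\leq3d$. By exchangeability, $x_i$ and $y_j$ are distributed as the next two draws. Suppose $z$ colors have not yet been drawn. The event that $x_i=y_j$ is one of these colors has probability $2z/(N(N+1))\geq\frac43z/N^2$. Under the product of the conditional marginals, it has probability $z/N^2$. Comparing relative entropy with $h^2$, the term is at least $(\sqrt{4/3}-1)^2\,\E z/N^2$. Finally $\E z=d(d-1)/(d-1+k)\geq d/3$. So each term is $\Omega(1/d)$.\qed

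Theorems \ref{thr:main} and \ref{thr:states} place the onset of shared information at the same scale. Measuring fresh copies of $U\ket0$ in a fixed basis reaches it at about $2^{n/2}$ uses. Entangled probes, feedback and time reversal within a run cannot lower this number by more than a constant factor.

\appendix
\section{Sharpness of the Bounds}

We use amplitude estimation \cite[Theorem 12]{BHMT02} in the following form. Suppose a unitary circuit followed by a binary projective measurement accepts with probability $\alpha$. Then $O(M)$ controlled applications of the circuit and its inverse estimate $\alpha$ to within $2\pi\sqrt\alpha/M+\pi^2/M^2$, with probability at least $8/\pi^2$.

\begin{prp}
For $1\leq k\leq2^n$, there is an elementary experiment $E$ with $O(k^2\log(2k)\,2^{n/2})$ uses such that, relativized to $E$, two runs on the same Haar random unitary have $\ii(x:y)\geq k-O(1)$ with probability at least $0.9$.
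\end{prp}
\prf Let $z\in\{0,1\}^k$ record the signs of $\re U_{jj}$ for the first $k$ diagonal entries. Multiplying $U$ by a diagonal matrix of signs preserves $\Lambda$, so $z$ is uniform. Each $\re U_{jj}$ is a coordinate of a uniform unit vector in $\R^{2d}$, and so has density $O(\sqrt d)$. For a small constant $c$, with probability at least $0.99$ all $k$ of them exceed $\delta=c/(k\sqrt d)$ in absolute value.

The Hadamard test makes one controlled use of $U$ and accepts with probability $(1+\re U_{jj})/2$. For each $j$, we estimate this probability with $M=O(1/\delta)$ and take the median of $O(\log(2k))$ repetitions. On the event above, this recovers $z$ with probability at least $0.99$. Elementary unitaries are dense, so an elementary experiment does so with probability at least $0.98$. By counting, $\K(z)\geq k-7$ with probability at least $0.99$. Thus with probability at least $0.9$, we have $x=y=z$ and $\ii(x:y)\geq\K(z)-O(1)\geq k-O(1)$.\qed

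The next proposition shows that Theorem \ref{thr:indep} is optimal up to its constant, and that the set $B$ in Theorem \ref{thr:main} is needed.

\begin{prp}
Let $2t^2\leq2^n$, and let $E=E'$ apply the basis measurement to $t$ copies of $U\ket0$. Then $h(P,Q)=\Omega(t2^{-n/2})$, and relativized to $E$, $\int2^{\ii(EU:EU)}\,d\Lambda\gem2^t$.
\end{prp}
\prf Let $\varepsilon=t^2/d$, and let $A$ be the event that the two lists share a color. A union bound gives $Q(A)\leq\varepsilon\leq1/2$. Outside $A$, the urn gives
$$\frac{P(x,y)}{Q(x,y)}=\prod_{j=0}^{t-1}\frac{d+j}{d+t+j}\leq e^{-\varepsilon/3}.$$
So $P(A)-Q(A)\geq(1-e^{-\varepsilon/3})/2\geq\varepsilon/8$, and $h(P,Q)\geq(\sqrt{9/8}-1)\sqrt\varepsilon$.

If color $l$ occurs $n_l$ times in $x$, then $P(x,x)=\prod_l(2n_l)!/\prod_{j=0}^{2t-1}(d+j)\geq2^t(d+2t)^{-2t}$. Keeping only the diagonal terms and using Cauchy--Schwarz,
$$\int2^{\ii(EU:EU)}\,d\Lambda\gem\sum_x\frac{P(x,x)}{\m(x)}\geq\Big(\sum_x\sqrt{P(x,x)}\Big)^2\geq2^t(1+2t/d)^{-2t}\geq e^{-2}\,2^t.$$
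\qed

\begin{rmk}\normalfont
Theorem \ref{thr:indep} fails if one run may send a classical message to the other, by the idea of \cite{BHT98}. The first laboratory measures $r=\lceil d^{1/3}\rceil$ copies of $U\ket0$ and sends the set $S$ of results. With probability $1-o(1)$, $S$ has $r$ elements. Let $V$ be the unitary of the second laboratory, and let $\alpha=\sum_{j\in S}|V_{j0}|^2$. Given such an $S$, $\alpha$ has law $\mathrm{Beta}(2r,d-r)$ if $V=U$, and $\mathrm{Beta}(r,d-r)$ if $V$ is independent of $U$. So $\alpha d/r$ tends in probability to $2$ or to $1$, respectively. For large $n$, amplitude estimation with $M=O(\sqrt{d/r})$ separates the two cases with probability at least $3/4$. The total is $O(2^{n/3})$ uses.
\end{rmk}

\end{document}
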